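\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}

\begin{document}
\title{\textbf{Sharp Omitted Variable Bias Bounds for Nonlinear Instrumental Variable Estimands}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the sharp identified sets for the local average treatment effect (LATE), the LATE for the treated (LATT) and the partially linear instrumental variable model when the explanatory power of an omitted variable is bounded. Existing bounds treat the reduced form and the first stage separately, and become unbounded once the first-stage bound covers zero. For LATE and LATT, the sharp set is always an interval and has an exact threshold in the strength of confounding. Below the threshold it is compact. Above it, the sensitivity restrictions carry no information. The threshold can exceed the point at which the existing bounds fail by an arbitrarily large factor. We also give conditions under which those bounds are and are not sharp, and finite convex programs that approximate the sharp set for discrete data.
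\\\\
\textbf{Keywords:} Instrumental variables, Sensitivity analysis, Partial identification, Monotonicity, Convex duality
\end{abstract}

\section{Introduction}
An instrumental variable (IV) is often credible only conditional on covariates, some of which are not observed. \citet{Yen} bounds the resulting omitted variable bias (OVB). This paper replaces the bound in Theorem 1 of \citet{Yen} by the sharp identified set.

We observe $O=(Y,D,Z,X)\sim P$, where $Y$ is the outcome, $D$ the treatment, $Z$ the instrument and $X$ a vector of covariates. The variable $A$ is omitted. Put $V=(V_Y,V_D)^\top=(Y,D)^\top$, $W=(Z,X,A)$, $W_s=(Z,X)$ and $g=(g_Y,g_D)^\top=E[V|W]$. The estimand is
\[
\theta=\lambda/\gamma,\qquad (\lambda,\gamma)^\top=E[\alpha g]=E[\alpha V],
\]
for a weight $\alpha$ that depends on $W$. Dropping $A$ gives the short versions $\alpha_s$, $g_s$, $\lambda_s$ and $\gamma_s$. There are three cases.

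\textbf{Example 1 (LATE)}: $Z$ and $D$ are binary, $\pi=P(Z=1|X,A)$, and
\[
\alpha=\frac{Z-\pi}{\pi(1-\pi)},\qquad Q(\pi):=E[\alpha^2|X,A]=\frac1{\pi(1-\pi)}.
\]
The propensity score $\pi$ takes values in $\cE=(0,1)$. We set $\omega(\pi)=1$.

\textbf{Example 2 (LATT)}: With $P_Z=P(Z=1)$,
\[
\alpha=\frac{Z-\pi}{P_Z(1-\pi)},\qquad Q(\pi):=E[\alpha^2|X,A]=\frac{\pi}{P_Z^2(1-\pi)}.
\]
Only one-sided overlap is needed, so we take $\cE=[0,1)$. We set $\omega(\pi)=\pi/P_Z$.

\textbf{Example 3 (PLIVM)}: In the partially linear IV model, $g=(\lambda,\gamma)^\top Z+k(X,A)$ and $\alpha=(Z-E[Z|X,A])/E[\Var(Z|X,A)]$. Here $g_s$ is the projection of $V$ on the functions of $W_s$ that are partially linear in $Z$.

Let $v_s^2=E[\alpha_s^2]$ and $\sigma_j^2=E[(V_j-g_{js})^2]$. The sensitivity parameters $(C_\alpha,C_Y,C_D)$ bound the strength of $A$:
\begin{equation}
E[(\alpha-\alpha_s)^2]\le C_\alpha^2v_s^2,\qquad E[(g_j-g_{js})^2]\le C_j^2\sigma_j^2,\quad j\in\{Y,D\}.\label{sens}
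\end{equation}
\citet{CCNSS} show that
\begin{equation}
(\lambda-\lambda_s,\gamma-\gamma_s)^\top=E[(\alpha-\alpha_s)(g-g_s)].\label{ovb}
\end{equation}
Hence $(\lambda,\gamma)$ lies in the rectangle $\cR=[\lambda^-,\lambda^+]\times[\gamma^-,\gamma^+]$, where
\[
\lambda^\pm=\lambda_s\pm C_\alpha C_Yv_s\sigma_Y,\qquad \gamma^\pm=\gamma_s\pm C_\alpha C_Dv_s\sigma_D.
\]
Theorem 1 of \citet{Yen} gives the range of $\lambda/\gamma$ over $\cR$, which we call the \emph{rectangle bound}.\footnote{As in the application in \citet{Yen}, we leave the correlations between $\alpha-\alpha_s$ and $g_j-g_{js}$ unrestricted. Bounding them shrinks $\cR$. Intersecting our set for $(\lambda,\gamma)$ with the smaller rectangle remains valid, but we do not claim sharpness for that variant.} It is a bounded interval if $0\notin[\gamma^-,\gamma^+]$. If $\gamma^-<0<\gamma^+$, it is a pair of rays or the whole line. The December 2026 revision of that paper calls the bounded interval the identified set given $(\lambda_s,\gamma_s,v_s,\sigma_Y,\sigma_D)$, and notes that model restrictions may make it conservative.

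We use all of $P$, together with the IV assumptions that give $\theta$ its meaning. The main source of the gain is simple. Under monotonicity, $\gamma=0$ means that there are no compliers. By exclusion, $A$ must then explain the entire dependence between $Z$ and $(Y,D)$. This can take far stronger confounding than explaining a difference in the mean of $D$.

For linear IV regressions, \citet{CH} and \citet{FZ} give sensitivity analyses based on partial $R^2$. \citet{CCNSS} show that their bound for a single partially linear coefficient is sharp with Gaussian residuals. Other work treats different sensitivity models. \citet{Pic} bounds LATE for binary outcomes under worst-case restrictions on the instrument propensity score, \citet{DMP} relax exogeneity and exclusion without monotonicity, and \citet{OT} combine a valid instrument with a marginal sensitivity model for the treatment. None of these gives the identified set for LATE or LATT under (\ref{sens}).

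Section 2 derives the sharp sets and the threshold. Section 3 treats computation, Section 4 gives two numerical illustrations, and Section 5 concludes. All proofs are in the appendices.

\section{Methodology}
Throughout, $(Y,D,Z)$ are square integrable, $v_s,\sigma_Y,\sigma_D\in(0,\infty)$, $C_\alpha>0$ and $C_Y,C_D\in(0,1]$. Except in Section 2.5, we consider LATE and LATT, with $\pi_s:=P(Z=1|X)\in(0,1)$.

\subsection{Models Compatible with the Data}
Let $T=(Y_0,Y_1,D_0,D_1)$ collect the potential outcomes $Y_d$ and the potential treatments $D_z$. A \emph{model} is a law of $(T,Z,X,A)$, with $A$ in any standard Borel space, such that
\[
T\perp Z\mid X,A,\qquad D_1\ge D_0,\qquad \pi\in\cE,\qquad E[Q(\pi)]<\infty,\qquad (Y_{D_Z},D_Z,Z,X)\sim P.
\]
These are the usual LATE assumptions \citep{IA} conditional on $(X,A)$, without relevance. Let $S=D_1-D_0$ indicate a complier, and let $V(z)=(Y_{D_z},D_z)^\top$. Conditioning on $(T,X,A)$ gives
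\begin{equation}
E[\alpha h(V,X)]=E\big[\omega(\pi)S\{h(V(1),X)-h(V(0),X)\}\big]\label{key}
\end{equation}
for $h\in L^2(P)$. In particular, $\lambda=E[\omega S(Y_1-Y_0)]$ and $\gamma=E[\omega S]$. A model with $\gamma=0$ is called \emph{null}. It also has $\lambda=0$.

A model is \emph{admissible} if it satisfies (\ref{sens}). Since $E[\alpha|W_s]=\alpha_s$ \citep[Appendix B]{Yen}, this means
\begin{equation}
E[Q(\pi)]\le B:=(1+C_\alpha^2)v_s^2,\qquad E[\Var(V_j|W)]\ge r_j:=(1-C_j^2)\sigma_j^2.\label{sens2}
\end{equation}
We call the inequalities for $j=Y,D$ the \emph{regression restrictions}. The sharp identified sets are
\[
\cI=\{(\lambda,\gamma)\text{ of admissible models}\},\qquad
\Theta_I=\{\lambda/\gamma:(\lambda,\gamma)\in\cI,\ \gamma\neq0\}.
\]
They can be empty, in which case the data refute the assumptions.

We first eliminate $A$ and the potential outcomes. Call a random pair $(\pi,S)\in\cE\times\{0,1\}$, jointly distributed with $O$, \emph{balanced} if $S\le1\{Z=D\}$, $E[Q(\pi)]<\infty$ and
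\begin{equation}
E[(Z-\pi)S\mid X,\pi]=0,\qquad E[(Z-\pi)(1-S)\mid V,X,\pi]=0.\label{bal}
\end{equation}

\begin{lemma}\label{L1}
\begin{enumerate}
\item The pair $(\pi,S)$ of a model is balanced. Conversely, the law of $(O,\pi,S)$ for any balanced pair arises from a model with $A=\pi$. Replacing a model by this one preserves $(\lambda,\gamma)$ and $E[Q(\pi)]$, and does not decrease $E[\Var(V_j|W)]$.
\item Let $\pi\in(0,1)$ satisfy $P(Z=1|X,\pi)=\pi$ and $E[Q(\pi)]<\infty$. Suppose the densities $f_z$ of $V$ given $(Z=z,X,\pi)$ satisfy $f_d(y,d)\ge f_{1-d}(y,d)$. Then $(\pi,S)$ is balanced for some $S$.
\end{enumerate}
\end{lemma}
Part 1 builds on the propensity score reduction of \citet{RR}. Part 2 restates the known sufficiency of the testable IV inequalities \citep{BP,Kit}.

\subsection{Constructing the Sharp OVB Bound for $\theta$}
Let $H(b)=\sup\{b_1\lambda+b_2\gamma:(\lambda,\gamma)\in\cI\}$, with $\sup\emptyset=-\infty$. Regard $\alpha$ as a function of $(Z,\pi)$, and define
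\begin{align*}
L_b(O;\pi,S)={}&\alpha\,b^\top V+\kappa_\alpha\Big(B-\frac{\alpha^2+Q(\pi)}2\Big)
+\sum_{j\in\{Y,D\}}\kappa_j\big[(V_j-\eta_j(Z,X,\pi))^2-r_j\big]\\
&+(Z-\pi)\big[S\,u_1(X,\pi)+(1-S)\,u_0(V,X,\pi)\big].
\end{align*}
The \emph{multipliers} are numbers $\kappa_\alpha>0$ and $\kappa_Y,\kappa_D\ge0$, and bounded measurable functions $\eta_Y,\eta_D,u_0,u_1$ that are continuous in $\pi$.

\begin{theorem}\label{T1}
For LATE and LATT:
\begin{enumerate}
\item $\cI$ is a compact convex subset of $\cR\cap\{0\le\gamma\le1\}$. The origin is the only point with $\gamma=0$ that it can contain.
\item For every $b\in\mathbb R^2$,
\begin{equation}
H(b)=\inf_{\mathrm{multipliers}}E\Big[\sup_{\pi\in\cE,\ S\in\{0,1\{Z=D\}\}}L_b(O;\pi,S)\Big].\label{dual}
\end{equation}
\item $\Theta_I$ is an interval, and $t\in\Theta_I$ if and only if $\inf_{\tau\in\mathbb R}H(\tau,1-\tau t)>0$.
\item If $(0,0)\notin\cI$, then $\Theta_I$ is compact and equals $\{t:H(1,-t)\ge0,\ H(-1,t)\ge0\}$.
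\end{enumerate}
\end{theorem}

The right side of (\ref{dual}) involves only $P$, and every choice of multipliers gives a valid bound. The proof follows the support function approach to latent variable models \citep{EGH,BMM,Sch}. In general that approach describes only a closure of the identified set \citep{Li}. Here the bound on $E[Q(\pi)]$ supplies compactness, so the description is exact even for unbounded $Y$.

Theorem \ref{T1} removes the two-ray case of the rectangle bound. Whenever $0\notin[\lambda^-,\lambda^+]$, the set $\Theta_I$ is a compact interval with the sign of $\lambda_s$, however negative $\gamma^-$ is. Imposing only $0<\gamma\le1$ on $\cR$ would leave an unbounded ray.

\subsection{A Threshold for the Sensitivity Parameters}
Let $\Theta_\infty$ be the set of values of $\theta$ over all models, admissible or not. For fixed $(C_Y,C_D)$, let $C_\dagger\in[0,\infty]$ be the infimum of the $C_\alpha$ at which some null model is admissible. Define the observable quantities
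\[
p=P(Z=1|Y,D,X),\qquad C_*=\Big(\frac{E[Q(p)]}{E[Q(\pi_s)]}-1\Big)^{1/2}\in[0,\infty],
\]
with $Q=\infty$ outside $\cE$. Thus $C_*$ is the strength that $(Y,D)$ itself would have as an omitted variable.

\begin{theorem}\label{T2}
For LATE and LATT:
\begin{enumerate}
\item If $C_\alpha<C_\dagger$, then $\Theta_I$ is compact. If $C_\alpha>C_\dagger$, then $\Theta_I=\Theta_\infty$.
\item $C_\dagger$ is finite if and only if $C_*$ is, and
\[
C_\dagger\ge\max\Big\{C_*,\ \frac{|\lambda_s|}{C_Yv_s\sigma_Y},\ \frac{|\gamma_s|}{C_Dv_s\sigma_D}\Big\}.
\]
If $C_Y=C_D=1$, then $C_\dagger=C_*$.
\item Let $q(V,X)$ take values in a compact subset of $\cE$, and let $M>0$ bound $|Q'(q)|$. Put $\zeta=1/2$ for LATE and $\zeta=P_Z$ for LATT. Every admissible model satisfies
\begin{equation}
\gamma\ge\underline\gamma(q):=\frac{E[Q(q)+Q'(q)(Z-q)]-B}{\zeta M}.\label{low}
\end{equation}
If $C_\alpha<C_*$ and $q_n$ is $p$ truncated to $[1/n,1-1/n]$, then $\underline\gamma(q_n)>0$ for all large $n$.
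\item Suppose $C_*<\infty$. Suppose also that, on a set of $X$ of positive probability, $P(Z=D=z|X)>0$ for $z=0,1$ and the law of $Y$ given $(Z=D=1,X)$ is unbounded above and below. Then $\Theta_\infty=\mathbb R$.
\end{enumerate}
\end{theorem}

The rectangle bound becomes unbounded once $C_\alpha$ passes the third term in the maximum. Under the conditions of part 4, the sharp set stays compact below $C_\dagger$ and is the whole line above it. Section 4 shows that the ratio of the two thresholds can be arbitrarily large, even with two-sided noncompliance and common support.

In practice, $\gamma^-\le0$ is therefore not a reason to end the analysis. If $C_\alpha<C_*$, replacing $\gamma^-$ by $\max\{\gamma^-,\underline\gamma(q_n)\}$ for a large $n$ already turns the rectangle bound into an explicit bounded interval.

\subsection{When the Rectangle Bound Is Sharp}
The next result uses the strict form of the testable IV inequalities,
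\begin{equation}
(2D-1)(p-\pi_s)>0\quad\text{a.s.}\label{strict}
\end{equation}
Let $\cZ=\{0,1\}$ for LATE and $\cZ=\{0\}$ for LATT. Call $x$ \emph{regular} if the $2\times2$ matrix $\Sigma_z(x)=\Var(V|Z=z,X=x)$ is nonsingular for every $z\in\cZ$.

\begin{theorem}\label{T3}
\begin{enumerate}
\item If (\ref{strict}) holds and $X$ is regular with positive probability, then $\cI=\cR$ whenever $\max\{C_\alpha,C_Y,C_D\}$ is small enough.
\item If $X$ is regular with probability zero, then $\cI$ contains no corner of $\cR$, except possibly for countably many values of $C_Y/C_D$. If $P(D=1|Z=0)=0$, there are no exceptions.
\item If $\cI$ contains no corner of $\cR$ and $\gamma^->0$, then each nonzero endpoint of the rectangle bound lies at a positive distance from $\Theta_I$.
\end{enumerate}
\end{theorem}
Under one-sided noncompliance, the rectangle is thus too large at every positive level of confounding.

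\subsection{The Partially Linear IV Model}
For PLIVM, a model is a law of $(O,A)$ with $O\sim P$ and $g=\beta Z+k(X,A)$, where $\beta=(\lambda,\gamma)^\top$. The first restriction in (\ref{sens2}) becomes $E[\Var(Z|X,A)]\ge1/B$. The sets $\cI$ and $\Theta_I$ are defined as before, and $\beta_s=(\lambda_s,\gamma_s)^\top$.

\begin{theorem}\label{T4}
\begin{enumerate}
\item Let $M_\beta=1+E|V-\beta Z|^2$. Then $\beta\in\cI$ if and only if
\begin{align*}
E\Big[\sup_{k\in\mathbb R^2}\Big\{&\kappa_0(M_\beta-|k|^2)+\kappa_\alpha\big[(Z-\eta_Z(X,k))^2-1/B\big]\\
&+\sum_{j\in\{Y,D\}}\kappa_j\big[(V_j-\eta_j(Z,X,k))^2-r_j\big]+u(Z,X,k)^\top(V-\beta Z-k)\Big\}\Big]\ge0
\end{align*}
for all $\kappa_0>0$, all $\kappa_\alpha,\kappa_Y,\kappa_D\ge0$, and all bounded measurable $\eta_Z,\eta_Y,\eta_D,u$ that are continuous in $k$.
\item Suppose $(Z-E[Z|X],V-g_s)$ is Gaussian and independent of $X$, and $\Sigma=\Var(V-g_s)$ is nonsingular. Then
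\[
\cI=\cR\cap\{\beta:(\beta-\beta_s)^\top\Sigma^{-1}(\beta-\beta_s)\le C_\alpha^2v_s^2\}.
\]
\end{enumerate}
\end{theorem}
Part 2 is a two-equation version of the Gaussian sharpness result of \citet{CCNSS}. This set can cross the line $\gamma=0$ away from the origin, so for PLIVM two rays can be sharp.

\section{Computation of the Sharp OVB Bound}
\subsection{A Finite Convex Program}
We return to LATE and LATT, and suppose that $O$ has finite support. For $\delta\in(0,1)$, let
\[
\cE_\delta=\Big\{\pi:\log\frac{\pi}{1-\pi}=i\delta,\ i\in\mathbb Z,\ |i|\le\lceil2\delta^{-1}\log(1/\delta)\rceil\Big\},
\]
with the point $0$ added for LATT. Let $\cI_\delta$ be the set of $(\lambda,\gamma)$ of admissible models with $\pi\in\cE_\delta$.

By Lemma \ref{L1}, optimizing a linear function over $\cI_\delta$ is a second-order cone program in the probabilities $n(o,\pi,S)$. The objective, the constraint $O\sim P$, the conditions (\ref{bal}) and the bound $E[Q(\pi)]\le B$ are all linear. With $0/0=0$, the regression restrictions are
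\[
\sum_{z,x,\pi}\frac{\big[\sum_{v,S}n(v,z,x,\pi,S)\,(v_j-g_{js}(z,x))\big]^2}{\sum_{v,S}n(v,z,x,\pi,S)}\le C_j^2\sigma_j^2 .
\]

\begin{theorem}\label{T5}
Suppose $O$ has finite support and (\ref{strict}) holds. Then $\cI_\delta\subseteq\cI$, and their Hausdorff distance is $O(\delta^2)$ as $\delta\to0$. If $(0,0)\notin\cI$, the extremes of $\lambda/\gamma$ over $\cI_\delta$ are within $O(\delta^2)$ of the endpoints of $\Theta_I$.
\end{theorem}

\subsection{Explicit Weights for LATT}
When $C_Y=C_D=1$, the LATT problem reduces to choosing one observable weight. For a function $w(V,X)\ge0$, put $m_w=p-(1-p)w$, and let
\[
\mathcal W=\{w\ge0:\ E[m_w|X]=0,\ \ (2D-1)m_w\ge0,\ \ E[(1-p)w^2]\le P_Z^2B-P_Z\}.
\]

\begin{theorem}\label{T6}
For LATT with $C_Y=C_D=1$, we have $\cI=\{E[m_wV]/P_Z:w\in\mathcal W\}$. For a function $\mu(X)$ and $\tau>0$, let $w^*$ be $\mu(X)-\tau b^\top V$ truncated to $[0,p/(1-p)]$ when $D=1$ and to $[p/(1-p),\infty)$ when $D=0$. If $w^*\in\mathcal W$ and its quadratic constraint binds, then $w^*$ attains $H(b)$.
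\end{theorem}
The same set is an outer bound for all smaller $(C_Y,C_D)$. Its quadratic constraint is of the kind studied by \citet{HP}. The truncation at $p/(1-p)$ comes from the IV assumptions.

\section{Numerical Illustrations}
In both illustrations there are no covariates and $P_Z=1/2$, so $v_s=2$. Let $P_z$ be the law of $V$ given $Z=z$.

\textbf{Gaussian outcomes.} Let $P$ come from a valid instrument with 45\% always-takers, 45\% never-takers and 10\% compliers. Within each type the potential outcomes are $N(0,1)$, except that $Y_1\sim N(\mu,1)$ for compliers. Then $\gamma_s=0.1$ and $\sigma_D^2=0.2475$. For every $\mu$, the rectangle bound is unbounded once $C_\alpha C_D>0.101$. On the other hand, $p/(1-p)=dP_1/dP_0$, and
\[
\chi^2:=\int\Big(\frac{dP_1}{dP_0}-1\Big)^2dP_0=0.01\Big(\frac{\exp(\mu^2)}{0.45}+\frac1{0.55}\Big).
\]
This gives $C_*^2=\chi^2/2$ for LATT and $C_*^2\ge\chi^2/8$ for LATE. Both diverge as $\mu\to\infty$.

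At $\mu=2$, we have $C_*>0.78$ for LATT and $C_*>0.39$ for LATE, while $\lambda_s=0.2$ and $\sigma_Y^2=1.18$. With $C_\alpha=C_Y=C_D=1/3$, the rectangle bound is $\mathbb R$. Both sharp sets are compact.

\textbf{Binary outcomes.} On the cells $(Y,D)=(1,1),(0,1),(1,0),(0,0)$, let
\[
P_1=(0.09,\,0.51,\,0.01,\,0.39),\qquad P_0=(0.01,\,0.49,\,0.01,\,0.49).
\]
Take $C_\alpha=0.2$ and $C_Y=C_D=1$. Then $\cR\approx[-0.014,0.174]\times[-0.098,0.298]$, so the rectangle bound is $\mathbb R$.

For LATT, each $w\in\mathcal W$ has mean one and variance at most $0.08$ under $P_0$, and $\lambda-t\gamma=0.08-0.1t-\Cov_{P_0}(w,Y-tD)$. So $t\in\Theta_I$ requires
\[
(0.08-0.1t)^2\le0.08\,(0.0196+0.25t^2).
\]
Since $|\theta|\le1$, this forces $t\ge t_0=\sqrt{1.1232}-0.8$. At $t_0$, equality in the Cauchy--Schwarz inequality holds for $w\approx(2.26,0.78,2.64,1.16)$, which lies in $\mathcal W$ and gives $\gamma\approx0.196$. The weight $(1,51/49,1,47/49)\in\mathcal W$ gives $\theta=1$. Hence $\Theta_I=[t_0,1]\approx[0.26,1]$, and the sign of the effect is identified.

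\section{Conclusion}
We have characterized the sharp identified sets for LATE, LATT and PLIVM under bounds on the explanatory power of an omitted variable. For LATE and LATT, the set is compact unless a confounder of the permitted strength can explain all dependence between the instrument and $(Y,D)$. A first-stage bound that covers zero does not imply this. The results concern identification, and we have not developed sampling theory for the sharp endpoints.

\appendix
\section{Proof of Theorems}
The proofs use Lemma \ref{L1} and two further lemmas. All three are proved in Appendix B.

\subsection{Proof of Theorem \ref{T1}}
\begin{proof}
Apply Lemma \ref{L3} with $\xi=(\pi,s)\in\cE\times\{0,1\}$, $S=s1\{Z=D\}$, $c=(\alpha^2+Q(\pi))/2$, $\bar c=B$ and $h_0=\alpha b^\top V$. Let $\mathcal L$ be the convex cone generated by all functions
\[
(Z-\pi)[Su_1+(1-S)u_0]\qquad\text{and}\qquad (V_j-\eta_j)^2-r_j .
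\]
The sublevel sets of $Q$ in $\cE$ are compact, $|\alpha|\le\sqrt{2c}$, and the choice $\pi=\pi_s$ gives $E[c]=v_s^2<B$. So the hypotheses of the lemma hold.

Since $u_0$ and $u_1$ can have either sign, the first family imposes exactly (\ref{bal}). Under (\ref{bal}), $E[Z|X,\pi]=\pi$, so $E[c]=E[Q(\pi)]$. Bounded continuous functions are dense in $L^2$, so the second family imposes exactly $E[\Var(V_j|Z,X,\pi)]\ge r_j$. By Lemma \ref{L1}, $\cI$ is the image of $\cN_0$ under the continuous affine map $\nu\mapsto E_\nu[\alpha V]$. It is therefore compact and convex. The rest of part 1 follows from (\ref{ovb}), (\ref{key}) and $E[\omega]=1$.

An element of $\mathcal L$ may involve several functions $\eta_j$ for the same $j$. Replacing them by their weighted average does not increase it at any point. Hence Lemma \ref{L3} gives (\ref{dual}).

The set $\Theta_I$ is a continuous image of the convex set $\cI\cap\{\gamma>0\}$, so it is an interval. By the minimax theorem stated in Appendix B,
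\[
\inf_\tau H(\tau,1-\tau t)=\sup_{\cI}\inf_\tau\,[\gamma+\tau(\lambda-t\gamma)]=\sup\{\gamma:(t\gamma,\gamma)\in\cI\}.
\]
This proves part 3. If $(0,0)\notin\cI$, then $\gamma>0$ on the compact set $\cI$, so $\Theta_I$ is compact. By convexity, $\lambda-t\gamma$ vanishes somewhere on $\cI$ exactly when its maximum is nonnegative and its minimum is nonpositive. This proves part 4.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
\begin{proof}
\emph{Part 1.} If $C_\alpha<C_\dagger$, then $(0,0)\notin\cI$ and Theorem \ref{T1} applies. If $C_\alpha>C_\dagger$, there is an admissible null model with $E[Q(\pi)]<B$. Take any model with $\theta=t$. By Lemma \ref{L2}(3), we may assume that it meets the regression restrictions. Mix it, with a small weight $\varepsilon>0$, into the null model. By Lemma \ref{L2}(1), the mixture is admissible. Its $(\lambda,\gamma)$ is $\varepsilon$ times that of the chosen model, so $t\in\Theta_I$.

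\emph{Part 3.} In any model, convexity gives $Q(\pi)\ge Q(q)+Q'(q)(\pi-q)$. Therefore
\begin{equation}
E[Q(q)+Q'(q)(Z-q)]-E[Q(\pi)]\le E[Q'(q)(Z-\pi)]=E[SQ'(q)(Z-\pi)]\le\zeta M\gamma.\label{tan}
\end{equation}
The equality uses the second condition in (\ref{bal}). For LATE, the last step follows from $E[S|Z-\pi|]=2E[S\pi(1-\pi)]\le\gamma/2$. For LATT, it follows from $Q'>0$ and $E[SZ]=E[S\pi]=P_Z\gamma$. This proves (\ref{low}).

In the first expectation in (\ref{tan}), $Z$ can be replaced by $p$. By convexity, the bounded functions $Q(q_n)+Q'(q_n)(p-q_n)$, $n\ge2$, increase to $Q(p)$. This also holds where $p\notin\cE$, since there they are at least $Q(q_n)\to\infty$. So their expectations tend to $E[Q(p)]$, which exceeds $B$ when $C_\alpha<C_*$.

\emph{Part 2.} Taking $\gamma=0$ and $q=q_n$ in (\ref{tan}) shows that every null model has $E[Q(\pi)]\ge E[Q(p)]$. Hence $C_\dagger\ge C_*$. The other two lower bounds follow from $\cI\subseteq\cR$. If $C_*<\infty$, the pair $(\pi,S)=(p,0)$ is balanced and gives a null model with $E[Q(\pi)]=E[Q(p)]$. When $C_Y=C_D=1$ the regression restrictions are vacuous, so $C_\dagger=C_*$. For other $(C_Y,C_D)$, Lemma \ref{L2}(3) applied to this model gives $C_\dagger<\infty$.

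\emph{Part 4.} Choose $N$ so that $G_0=\{Z=D=0,|Y|\le N\}$ has $P(G_0|X)>0$ on a positive-probability subset of the stated set. For $t>0$, let $G_1=\{Z=D=1,Y>N+t\}$ and $a(X)=\min_zP(G_z|X)$. On $G_z$, set $S=1$ with probability $a(X)/(2P(G_z|X))$. Otherwise set $S=0$. Put $\pi=1/2$ when $S=1$, and $\pi=P(Z=1|V,X,S=0)$ when $S=0$.

Both conditions in (\ref{bal}) hold by construction. Since $P(S=1|O)\le1/2$, the odds of $\pi$ on $\{S=0\}$ are within a factor of two of the odds of $p$. So $Q(\pi)\le2Q(p)$ there, and the pair is balanced. The resulting model has $\gamma>0$ and
\[
\theta=E[Y|S=1,Z=1]-E[Y|S=1,Z=0]>t.
\]
Using $Y<-N-t$ in $G_1$ gives $\theta<-t$. Finally, $\Theta_\infty$ is an increasing union of intervals $\Theta_I$, so it equals $\mathbb R$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
\begin{proof}
Write $\Delta=\alpha-\alpha_s$ and $\beta=(\pm C_Y\sigma_Y,\pm C_D\sigma_D)^\top/(C_\alpha v_s)$. By (\ref{ovb}) and the equality case of the Cauchy--Schwarz inequality, a model is admissible and attains the corner with these signs if and only if
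\begin{equation}
\|\Delta\|_2=C_\alpha v_s,\qquad g-g_s=\Delta\beta.\label{corner}
\end{equation}

\emph{Part 1.} The density of $V$ given $(Z=z,X)$, relative to its law given $X$, is $f_1=p/\pi_s$ or $f_0=(1-p)/(1-\pi_s)$. By (\ref{strict}), $f_D\ge f_{1-D}$. On
\[
U_n=\{|Y|\le n,\ (2D-1)(p-\pi_s)\ge1/n\},
\]
we have $f_D\ge1+1/n$ and $f_{1-D}\le1$. Let $m_{z,n}=E[V|Z=z,X,U_n]$ and
\[
\Sigma_{z,n}=E[1_{U_n}(V-m_{z,n})(V-m_{z,n})^\top|Z=z,X].
\]
By dominated convergence, $\Sigma_{z,n}\to\Sigma_z$ a.s. So we can fix $n$ and a set $G$ of values of $X$, of positive probability, on which $1/n\le\pi_s\le1-1/n$ and $\Sigma_{z,n}\succeq I/n$ for $z\in\cZ$. The function
\[
h=1\{X\in G,\,Z\in\cZ\}\,1_{U_n}\Sigma_{Z,n}^{-1}(V-m_{Z,n})
\]
is bounded and has $E[h|W_s]=0$. Also, $E[Vh^\top|W_s]=I$ on $\{X\in G,Z\in\cZ\}$.

Given $X$, draw $\pi=\pi_s\pm\delta1_G(X)$ with equal probabilities, where $\delta\le1/(2n)$. Then draw $Z\sim\text{Bernoulli}(\pi)$. We have $E[\Delta|W_s]=0$. On $\{X\in G,Z\in\cZ\}$, the ratio $|\Delta|/\delta$ lies between two positive constants, and $\Delta=0$ elsewhere. For small $C_\alpha$, continuity gives a $\delta$ with $\|\Delta\|_2=C_\alpha v_s$. Then $|\Delta\beta^\top h|\le K\max\{C_Y,C_D\}$, where $K$ does not depend on the sensitivity parameters. Take $C_Y$ and $C_D$ so small that this is at most $1/(2n+1)$.

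Now draw $V$ given $(Z,X,\pi)$ from the density $f_Z(1+\Delta\beta^\top h)$. It integrates to one because $E[h|W_s]=0$, and $O\sim P$ because $E[\Delta|W_s]=0$. The ratio of the two arms' densities is unchanged off $U_n$. On $U_n$ it changes by a factor of at most $(2n+2)/(2n)=1+1/n$. So Lemma \ref{L1} yields a model with $A=\pi$, and this model satisfies (\ref{corner}). All four corners lie in the convex set $\cI$, so $\cI=\cR$.

\emph{Part 2.} Suppose (\ref{corner}) holds. Then $\Var(\pi|X)>0$ on a set of positive probability. For $z\in\cZ$, the weight $\alpha$ is strictly monotone in $\pi$ and $P(Z=z|X,A)>0$. Hence $E[\Delta^2|Z=z,X]>0$ on that set. By the law of total variance,
\[
E[\Delta^2|Z=z,X]\,\beta\beta^\top\preceq\Sigma_z(X).
\]
So on that set, $\beta$ lies in the range of $\Sigma_z(X)$ for every $z\in\cZ$. If $X$ is a.s.\ not regular, then for some $z$ this range equals the line through $\beta$ with positive probability. Only countably many lines have this property, and the line determines $C_Y/C_D$. If $P(D=1|Z=0)=0$, the range of $\Sigma_0(X)$ lies in $\mathbb R\times\{0\}$, which never contains $\beta$.

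\emph{Part 3.} When $\gamma^->0$, a nonzero extreme value of $\lambda/\gamma$ over $\cR$ is attained only at a corner. It therefore lies outside $\Theta_I$, which is compact by Theorem \ref{T1}.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}
\begin{proof}
\emph{Part 1.} Replacing $A$ by $k=k(X,A)$ leaves $g$ unchanged and does not decrease $E[\Var(Z|X,A)]$. So $\beta\in\cI$ if and only if some random $k\in\mathbb R^2$, jointly distributed with $O$, satisfies
\[
E[V-\beta Z|Z,X,k]=k,\qquad E[\Var(Z|X,k)]\ge1/B,\qquad E[\Var(V_j|Z,X,k)]\ge r_j .
\]
By Jensen's inequality, any such $k$ has $E|k|^2\le M_\beta$. Apply Lemma \ref{L3} with $\xi=k$, $c=|k|^2$, $\bar c=M_\beta$ and $h_0=0$. Let $\mathcal L$ be generated by the terms containing $\eta_Z$, $\eta_j$ and $u$. The choice $k=0$ gives $E[c]<\bar c$. As in the proof of Theorem \ref{T1}, $\cN_0$ consists of the laws satisfying the three conditions, and one function $\eta$ of each kind suffices. The infimum in the lemma is $0$ if $\cN_0\ne\emptyset$ and $-\infty$ otherwise.

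\emph{Part 2.} Let $R=V-g_s$ and $d=(\beta-\beta_s)/(C_\alpha v_s)$. In an admissible model, (\ref{ovb}) gives $\beta\in\cR$ and $\beta-\beta_s=E[(\alpha-\alpha_s)R]$. So $(b^\top d)^2\le b^\top\Sigma b$ for all $b$, that is, $d^\top\Sigma^{-1}d\le1$.

Conversely, take $\beta$ in the stated set. Let $N$ be standard normal and independent of $O$, and put
\[
\tilde Z=Z-E[Z|X],\qquad U=d^\top\Sigma^{-1}R+\sqrt{1-d^\top\Sigma^{-1}d}\,N,\qquad A=U-C_\alpha v_s\tilde Z .
\]
The residual $R$ is uncorrelated with $\tilde Z$, so $(R,U)$ is independent of $(Z,X)$. Also $U\sim N(0,1)$ and $\Cov(R,U)=d$. Hence
\[
g=g_s+dU=g_s+d(A+C_\alpha v_s\tilde Z),
\]
which is partially linear with slope $\beta$. Finally, $E[(g_j-g_{js})^2]=d_j^2\le C_j^2\sigma_j^2$ and $\Var(Z|X,A)=v_s^{-2}/(1+C_\alpha^2)=1/B$.
\end{proof}

\subsection{Proof of Theorem \ref{T5}}
\begin{proof}
The inclusion holds by definition. Take an admissible model. We modify it in two steps, with all constants independent of the model and of $\delta$.

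\emph{Step 1: removing extreme scores.} Let $G_0$ be the event that $\pi$ is outside the convex hull of $\cE_\delta$. On $G_0$ we have $Q(\pi)\ge\delta^{-2}$, so $P(G_0)\le B\delta^2$. Let $G$ be the union of $G_0$ and an independent event of probability $\tau=K\delta^2$, where $K$ is a large constant and $\delta$ is small. Then
\[
\tau\le P(G|O)\le\tau+B\delta^2/\min_oP(O=o),
\]
where the minimum is over the support. So the law $P_G$ of $O$ given $G$ has density $1+O(1/K)$ relative to $P$. For large $K$ it satisfies (\ref{strict}). By Lemma \ref{L1}, $P_G$ is generated by a model with no omitted variable.

Use that model on $G$, keep the original one on $G^c$, and record $1_G$ in $A$. The result is a model for $P$. For $K$ large enough, it satisfies
\begin{align*}
E[Q(\pi)]&\le(1-\tau)B+\tau\{v_s^2+O(1/K)\}\le B-\tau(B-v_s^2)/2,\\
E[(g_j-g_{js})^2]&\le(1-\tau)C_j^2\sigma_j^2+\tau\,O(1/K)\le C_j^2\sigma_j^2 .
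\end{align*}
In either model, $V$ and $E[\,|\alpha|\mid X,A]=2\omega(\pi)$ are bounded. So $(\lambda,\gamma)$ changes by $O(P(G))=O(\delta^2)$. For small $\delta$, all scores now lie in the convex hull of $\cE_\delta$.

\emph{Step 2: moving to the grid.} Split each $\pi$ between its neighboring grid points $a<a'$, as in Lemma \ref{L2}(2). This preserves $(\lambda,\gamma)$ and $g$. For $a>0$, it multiplies the conditional mean of $1/\pi$ by
\[
\frac{\pi(a+a'-\pi)}{aa'}\le\frac{(a+a')^2}{4aa'}\le\cosh^2(\delta/2)\le1+\delta^2,
\]
because $a'/a\le\exp(\delta)$. The same bound holds for $1/(1-\pi)$, including when $a=0$, because $(1-a)/(1-a')\le\exp(\delta)$. Now $Q=1/\pi+1/(1-\pi)$ for LATE, and $Q+P_Z^{-2}=P_Z^{-2}/(1-\pi)$ for LATT. So $E[Q(\pi)]$ rises by at most $\delta^2(B+P_Z^{-2})$, which is at most $\tau(B-v_s^2)/2$ for large $K$. The final model is admissible and has $\pi\in\cE_\delta$.

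If $(0,0)\notin\cI$, then $\lambda/\gamma$ is Lipschitz on $\cI$, which gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{T6}}
\begin{proof}
In an admissible model, let $w=E[\pi/(1-\pi)|Z=0,V,X]$. Then
\[
P_ZE[\alpha|O]=Z-(1-Z)w,\qquad P_ZE[\alpha|V,X]=m_w .
\]
Hence $(\lambda,\gamma)^\top=E[m_wV]/P_Z$ and $E[m_w|X]=0$. Applying (\ref{key}) to $(2D-1)h$ for bounded $h\ge0$ gives $(2D-1)m_w\ge0$. Jensen's inequality gives the quadratic constraint.

Conversely, let $w\in\mathcal W$ and $m=m_w$. Draw $S$ so that
\[
P(S=1,Z=1|V,X)=Dm,\qquad P(S=1,Z=0|V,X)=(1-D)|m|/w,
\]
with $0/0=0$. These are at most $p$ and $1-p$, respectively. Put $\pi=w/(1+w)$ unless $S=Z=1$. On $\{S=Z=1\}$, draw $\pi$ from the law of $w/(1+w)$ under the normalized measure $(1-D)|m|\,dP(\cdot|X)$. Before normalization this measure has mass $E[Dm|X]$, because $E[m|X]=0$.

Given $(V,X)$ and $S=0$, the odds of $Z=1$ equal $w$. This is the second condition in (\ref{bal}). For bounded $u$, both $E[SZ(1-\pi)u(X,\pi)]$ and $E[S(1-Z)\pi u(X,\pi)]$ equal
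\[
E\Big[\frac{(1-D)|m|}{1+w}\,u\Big(X,\frac{w}{1+w}\Big)\Big].
\]
This is the first condition. Since $P_Z\alpha=Z-(1-Z)w$, we have $E[Q(\pi)]=E[\alpha^2]\le B$. Lemma \ref{L1} now gives an admissible model with the required $(\lambda,\gamma)$.

For the last claim, let $w\in\mathcal W$. Truncation is projection onto an interval containing $w$, so $(w^*-\mu+\tau b^\top V)(w-w^*)\ge0$. Multiply by $1-p$ and take expectations given $X$. The term in $\mu$ vanishes, and averaging over $X$ gives
\[
\tau E[(m_{w^*}-m_w)b^\top V]\ge E[(1-p)w^*(w^*-w)]\ge0 .
\]
The last step uses the Cauchy--Schwarz inequality and the binding constraint.
\end{proof}

\section{Derivations of the Auxiliary Lemmas}
\begin{proof}[Proof of Lemma \ref{L1}]
In a model, compliers have $D=Z$, and $E[Z-\pi|T,X,A]=0$. Both $S$ and $(1-S)V=(1-S)V(0)$ are functions of $T$. This gives (\ref{bal}).

Conversely, (\ref{bal}) says that $P(Z=1|X,\pi,S=1)=\pi$ and $P(Z=1|V,X,\pi,S=0)=\pi$. Draw $(X,\pi,S)$ from its law, and proceed as follows.
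\begin{itemize}
\item If $S=0$, draw $(y,d)$ from the law of $V$ given $(X,\pi,S=0)$. Set $Y_0=Y_1=y$ and $D_0=D_1=d$.
\item If $S=1$, set $D_z=z$. Draw each $Y_z$ independently from the law of $Y$ given $(X,\pi,S=1,Z=z)$, taking $Y_1=0$ if $\pi=0$.
\end{itemize}
Finally draw $Z\sim\text{Bernoulli}(\pi)$, conditionally independently of the rest. This is a model with $A=\pi$, and it reproduces the law of $(O,\pi,S)$. That law determines $E[\alpha V]$ and $E[Q(\pi)]$. Since $(Z,X,\pi)$ is a function of the original $W$, the expected conditional variances do not decrease.

For part 2, draw $S$ with $P(S=0|O,\pi)=\min\{f_0(V),f_1(V)\}/f_Z(V)$. Then $S=1$ requires $f_Z(V)>f_{1-Z}(V)$, which forces $Z=D$. The density of $V$ on $\{S=0\}$ is $\min\{f_0,f_1\}$ in both arms, which gives the second condition in (\ref{bal}). The first follows from it and $E[Z-\pi|X,\pi]=0$.
\end{proof}

\medskip
The next lemma uses mean-preserving splitting of probabilities, a standard device in information design \citep{KG}.

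\begin{lemma}\label{L2}
\begin{enumerate}
\item Choosing between two models by an independent coin, recorded in $A$, gives a model. Its $(\lambda,\gamma)$, $E[Q(\pi)]$ and $E[\Var(V_j|W)]$ are the corresponding weighted averages.
\item In a model, draw $\pi'\in\cE$ from a law that depends only on $\pi$ and has mean $\pi$, with $E[Q(\pi')]<\infty$. Redraw $Z\sim\mathrm{Bernoulli}(\pi')$. With omitted variable $(A,\pi')$, this is a model with propensity score $\pi'$ and the same $g$ and $(\lambda,\gamma)$.
\item For any model, there is a model with the same $(\lambda,\gamma)$ that meets the regression restrictions.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows by conditioning on the coin. In part 2, the law of $(T,Z,X,A)$ is unchanged and $T\perp(Z,\pi')\mid X,A$. So $P$ and $g$ are unchanged. Since $\omega$ is affine, (\ref{key}) shows that $(\lambda,\gamma)$ is unchanged.

For part 3, take $\varepsilon\in(0,1/2)$, and let $a=\varepsilon$ for LATE and $a=0$ for LATT. Split each $\pi\in[a,1-\varepsilon]$ between the two endpoints, and leave other values unchanged. By Lemma \ref{L1}, we may take $A=\pi'$. The event
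\[
G=\{Z=0,\pi'=a\}\cup\{Z=1,\pi'=1-\varepsilon\}
\]
satisfies $P(G^c)\le P(\pi\notin[a,1-\varepsilon])+\varepsilon$, which tends to zero with $\varepsilon$.

Let $R=V_j-g_{js}$, so that $g_j-g_{js}=E[R|W_s,\pi']$. On $G$, $\pi'$ is a function of $Z$, so this equals $\Cov(R,1_G|W_s)/P(G|W_s)$. By Jensen's inequality on $G^c$ and the Cauchy--Schwarz inequality on $G$,
\[
E[(g_j-g_{js})^2]\le E\big[\{R^2+\Var(R|W_s)\}1_{G^c}\big].
\]
The term in braces is a fixed integrable function of $O$. So the right side is below $C_j^2\sigma_j^2$ for small $\varepsilon$.
\end{proof}

\medskip
We use the following case of the minimax theorem of \citet{Fan}. Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $L$ be a convex set. If $f:K\times L\to\mathbb R$ is affine in each argument and continuous in the first, then $\sup_K\inf_Lf=\inf_L\sup_Kf$.

Let $\Xi$ be a locally compact separable metric space. An \emph{integrand} is a real function of $(o,\xi)$, $\xi\in\Xi$, that is measurable in $o$ and continuous in $\xi$.

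\begin{lemma}\label{L3}
Let $c\ge0$ be an integrand such that $E[c(O,\xi)]<\infty$ for each fixed $\xi$, and $\{\xi:\inf_oc(o,\xi)\le M\}$ is relatively compact for each $M$. Let $h_0$ be an integrand and $\mathcal L$ a convex cone of integrands. Suppose each of these is bounded in absolute value by $F^2+F\sqrt c$ for some $0\le F\in L^2(P)$ that may depend on it. Let $\cN$ be the set of laws $\nu$ of $(O,\xi)$ with $O\sim P$ and $E_\nu[c]\le\bar c$, and suppose one of them has $E_\nu[c]<\bar c$. Then
\[
\cN_0=\{\nu\in\cN:E_\nu[\ell]\ge0\text{ for all }\ell\in\mathcal L\}
\]
is convex and weakly compact, $E_\nu[h_0]$ is continuous on it, and
\[
\sup_{\nu\in\cN_0}E_\nu[h_0]=\inf_{\kappa>0,\ \ell\in\mathcal L}E\Big[\sup_{\xi}\{h_0+\ell+\kappa(\bar c-c)\}\Big].
\]
\end{lemma}
\begin{proof}
\emph{Compactness.} Suppose first that an integrand $h$ vanishes for $\xi$ outside a compact set, and that $\sup_\xi|h|$ is integrable. Then $o\mapsto h(o,\cdot)$ lies in $L^1(P;C_0(\Xi))$. In that space it is a limit of finite sums $\sum_ia_i(o)b_i(\xi)$ with $a_i,b_i$ bounded and continuous. Since the law of $O$ is fixed, the expectations converge uniformly in $\nu$. So $E_\nu[h]$ is weakly continuous in $\nu$.

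Taking $h=(M-c)_+$ shows that $E_\nu[\min\{c,M\}]$ is continuous for each $M$, so $\cN$ is closed. It is tight because $\nu(c>M)\le\bar c/M$. Hence $\cN$ is compact.

\emph{Continuity.} Let $|h|\le F^2+F\sqrt c$ and $\chi_M=\min\{1,(2-c/M)_+\}$. The first step applies to $h\chi_M$. On $\cN$,
\[
|E_\nu[h(1-\chi_M)]|\le E_\nu[F^21\{c>M\}]+\big(\bar c\,E_\nu[F^21\{c>M\}]\big)^{1/2}.
\]
This tends to zero uniformly in $\nu$, because $F^2$ has a fixed integrable law and $\nu(c>M)\le\bar c/M$. So $E_\nu[h]$ is continuous on $\cN$, and $\cN_0$ is compact and convex.

\emph{Duality.} Since $\mathcal L$ is a cone, the minimax theorem gives
\[
\sup_{\cN_0}E_\nu[h_0]=\sup_{\cN}\inf_{\ell}E_\nu[h_0+\ell]=\inf_\ell\sup_{\cN}E_\nu[h_0+\ell].
\]
Fix $h=h_0+\ell$. The function $t\mapsto\sup\{E_\nu[h]:E_\nu[c]\le t\}$ is concave, nondecreasing and finite near $\bar c$. It therefore has a supergradient $\kappa\ge0$ at $\bar c$, and for this $\kappa$,
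\[
\sup_{\cN}E_\nu[h]=\sup_{\nu:\,E_\nu[c]<\infty}E_\nu[h+\kappa(\bar c-c)].
\]
For any other $\kappa\ge0$, the right side is at least the left. Raising $\kappa$ by $\varepsilon$ raises it by at most $\varepsilon\bar c$. So the left side is the infimum of the right side over $\kappa>0$.

It remains to move the supremum inside the expectation. Take a dense sequence $(\xi_i)$ in $\Xi$. For each $o$, choose the point among $\xi_1,\dots,\xi_n$ that maximizes $h-\kappa c$. This choice is measurable and has $E[c]<\infty$. By monotone convergence, its value tends to $E[\sup_\xi(h-\kappa c)]$, which no $\nu$ can exceed.
\end{proof}

\end{document}
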